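# A Short Error Analysis of Higher-Order Randomized Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Two randomized Langevin Monte Carlo algorithms, one of Taylor type and one Hessian-free, were recently shown to have a uniform-in-time $\mathcal W_2$-error of order $O(dh^{3/2})$ without log-concavity. We give a short, self-contained proof of this theorem on its full range of stepsizes. We substitute the numerical path into the Langevin equation and observe that its defect is a martingale plus two small remainders. One argument then covers both algorithms. It needs no stability estimate for the schemes, no moment or time-regularity estimate for the diffusion, and no fourth moments of the iterates. The constants are explicit, and a second moment of the initial value suffices.

## 1 Introduction

A standard way to sample from a distribution $\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ on $\mathbb R^d$ is to discretize the overdamped Langevin dynamics

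$$\mathrm dX(t)=f(X(t))\,\mathrm dt+\sqrt2\,\mathrm dW(t),\qquad f:=-\nabla U. \tag{1}$$

The Euler method with stepsize $h$ gives the classical Langevin Monte Carlo (LMC) algorithm. Methods of order $3/2$ were analyzed for strongly convex $U$ by Sabanis & Zhang (2019) and Li et al. (2019). Without convexity, Yang & Wang (2026) obtained the $\mathcal W_2$-error $O(d^{3/2}h^{3/2})$ for Runge–Kutta schemes, assuming a Lipschitz third derivative. Chen et al. (2026) reached $O(\sqrt d\,h^{3/2})$ for Heun's method, under strong convexity.

Anonymous (2026) introduced the randomized Taylor scheme RT-LMC and its Runge–Kutta variant RRK-LMC. Theorem 3.9 of that paper bounds the error of both by $O(dh^{3/2})$ when the gradient and Hessian are Lipschitz and the dynamics is dissipative and exponentially ergodic.

The proof there substitutes the exact solution into each scheme. Bounding the resulting residual uses fourth moments and time regularity of the diffusion. Propagating it uses a stability estimate for each scheme. The finite-time bound depends on the fourth moment of the starting point, so uniform fourth moments of the iterates are needed as well. The conclusion is then drawn from the framework of Yang & Wang (2025; 2026). This suggests the following question.

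**(Q).** *Can the theorem be proved without estimates on the exact solution and without a stability analysis of the schemes?*

It can, by reversing the substitution. We insert the piecewise Euler predictor into (1). This path is explicit and conditionally Gaussian on each step, so its defect can be bounded directly. The defect then propagates through (1) itself, where only the Lipschitz constant of $f$ matters.

The individual tools are known.

- Bounding an error by a defect is classical for ODEs (Hairer et al., 1993, Section I.10).
- Random quadrature along an approximate path appears in randomized ODE solvers (Heinrich & Milla, 2008; Daun, 2011) and in the randomized midpoint method (Shen & Lee, 2019). Its martingale structure for SDEs is used by Kruse & Wu (2019).
- Subtracting the linear Brownian term from the integrand is the idea of Anonymous (2026), who apply it along the exact solution.
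- The final iteration over time windows is that of Yang & Wang (2025; 2026); see also Schuh & Souttar (2024). We write it out in full.

**Contributions.**

- A single identity, (6) below, replaces the two finite-time analyses together with their supporting estimates on the diffusion.
- The only quadratic terms in the defect are Gaussian. The fourth-moment analysis therefore gives way to a short induction in $L^2$.
- We obtain the full theorem with explicit constants, an $L^2$ initial condition in place of an $L^4$ one, and affine dependence on the Lipschitz constant of the Hessian.

Section 2 recalls the schemes and derives the identity. Section 3 states the results, and Appendices A–C prove them.

## 2 Randomized Langevin Monte Carlo as a Perturbed Langevin Equation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and the induced operator norm, and $\|V\|:=(\mathbb E|V|^2)^{1/2}$. The law of $V$ is $\mathcal L(V)$. The distance $\mathcal W_2(\nu,\nu')$ is the infimum of $\|V-V'\|$ over $V\sim\nu$ and $V'\sim\nu'$. The law at time $t$ of (1) started from $\nu$ is $\nu p_t$.

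The initial value $X_0$, the Brownian motion $W$ and the variables $\tau_0,\tau_1,\ldots\sim\mathcal U(0,1)$ are mutually independent. We set $t_n:=nh$ and $B_n(s):=W(t_n+s)-W(t_n)$ for $0\le s\le h$.

### 2.2 The two schemes: idea of the proof

Define the Euler predictor and the Brownian quadrature error by

$$P_n(s):=Y_n+sf(Y_n)+\sqrt2\,B_n(s),\qquad J_n:=\int_0^h\big[B_n(s)-B_n(\tau_nh)\big]\mathrm ds. \tag{2}$$

The schemes (6) and (7) of Anonymous (2026) both start from $Y_0=X_0$ and take the form

$$Y_{n+1}=Y_n+hf\big(P_n(\tau_nh)\big)+\sqrt2\,B_n(h)+\sqrt2\,G(Y_n,J_n), \tag{3}$$

where

$$G(y,v)=f'(y)v\quad\text{(RT-LMC)},\qquad G(y,v)=f(y+v)-f(y)\quad\text{(RRK-LMC)}.$$

Remove from $f(P_n(s))$ its constant part and its linear Brownian part:

$$g_n(s):=f(P_n(s))-f(Y_n)-\sqrt2\,f'(Y_n)B_n(s). \tag{4}$$

Then set

$$\xi_n:=hg_n(\tau_nh)-\int_0^hg_n(s)\,\mathrm ds,\qquad r_n:=\sqrt2\,\big[G(Y_n,J_n)-f'(Y_n)J_n\big]. \tag{5}$$

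By (2) and (4), $\xi_n=hf(P_n(\tau_nh))-\int_0^hf(P_n(s))\,\mathrm ds+\sqrt2f'(Y_n)J_n$. Hence (3) is exactly

$$\boxed{\,Y_{n+1}=Y_n+\int_0^hf(P_n(s))\,\mathrm ds+\sqrt2\,B_n(h)+\xi_n+r_n.\,} \tag{6}$$

This is the integral form of (1) along the predictor, with forcing $\xi_n+r_n$. The $\xi_n$ are martingale differences of size $O(dh^2)$, so $O(1/h)$ of them sum to $O(dh^{3/2})$. The $r_n$ have size $O(dh^3)$ and vanish for RT-LMC.

## 3 Main Results

All constants in the assumptions are independent of $d$. Throughout, $\{Y_n\}$ denotes either scheme in (3). The finite-time estimate uses smoothness only.

**Assumption 3.1** (Gradient Lipschitz condition). $U\in\mathcal C^2$, and for some $L_1>0$, $|f(x)-f(y)|\le L_1|x-y|$ for all $x,y$.

**Assumption 3.2** (Hessian Lipschitz condition). For some $L_2>0$, $|f'(x)-f'(y)|\le L_2|x-y|$ for all $x,y$.

**Proposition 3.3** (Finite-time error bound). *Suppose Assumptions 3.1 and 3.2 hold, and let $0<h\le1\le T$. Let $k\le n$ satisfy $t_n-t_k\le T$, and suppose $\|f(Y_i)\|\le F$ for $k\le i\le n$. If $X$ solves (1) from $X(t_k)=Y_k$, then*

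$$\|Y_n-X(t_n)\|\le Te^{L_1T}\big(2L_1F+2L_1\sqrt d+4L_2d\big)h^{3/2}. \tag{7}$$

The proof is in Appendix A. Dissipativity supplies a value of $F$ that is valid for all times.

**Assumption 3.4** (Dissipativity condition). For some $\mu,\mu'>0$, $\langle x,f(x)\rangle\le\mu'd-\mu|x|^2$ for all $x$.

**Proposition 3.5** (Uniform-in-time second moments). *Suppose Assumptions 3.1 and 3.4 hold, and that*

$$\|X_0\|\le\sigma\sqrt d,\qquad 0<h\le1\wedge\frac1{4\mu}\wedge\frac{\mu}{64L_1^2}. \tag{8}$$

*Put $R:=\max\{\sigma,\,2\sqrt{(1+\mu')/\mu}\}$. Then $\int|x|^2\,\pi(\mathrm dx)\le R^2d$, and for all $n\ge0$,*

$$\|Y_n\|\le R\sqrt d,\qquad\|f(Y_n)\|\le2L_1R\sqrt d.$$

The proof is in Appendix B. A second-moment bound of this kind for the randomized midpoint scheme appears in Wang & Yang (2026).

**Assumption 3.6** (Exponential ergodicity). For some $\mathcal K\ge1$ and $\eta>0$, $\mathcal W_2(\nu p_t,\pi)\le\mathcal Ke^{-\eta t}\,\mathcal W_2(\nu,\pi)$ for all $\nu$ and $t\ge0$.

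Requiring $\mathcal K\ge1$ loses nothing, since $\mathcal K$ can be enlarged.

**Theorem 3.7** (Error bound for RT-LMC and RRK-LMC). *Suppose Assumptions 3.1, 3.2, 3.4, 3.6 and condition (8) hold. Put $T:=1+(1+\log\mathcal K)/\eta$. Then, for both schemes and every $n\ge0$,*

$$\mathcal W_2(\mathcal L(Y_n),\pi)\le8Te^{L_1T}\Big[(L_1^2R+L_1)\sqrt d+L_2d\Big]h^{3/2}+2e\mathcal KR\sqrt d\;e^{-nh/T}. \tag{9}$$

*In particular,*

$$\mathcal W_2(\mathcal L(Y_n),\pi)\le C_1dh^{3/2}+C_2\sqrt d\,e^{-\lambda nh},$$

*where $C_1:=8Te^{L_1T}(L_1^2R+L_1+L_2)$, $C_2:=2e\mathcal KR$ and $\lambda:=1/T$.*

The proof is in Appendix C. This contains Theorem 3.9 of Anonymous (2026): the $L^4$ initial bound and the stepsize restriction imposed there imply (8), and $\lambda$ depends only on $\eta$ and $\mathcal K$. The mixing time stated there follows as well.

**Proposition 3.8** (Mixing time). *In the setting of Theorem 3.7, either scheme with a suitable stepsize reaches $\mathcal W_2$-accuracy $\epsilon\in(0,1]$ in $\widetilde O(d^{2/3}\epsilon^{-2/3})$ iterations, where $\widetilde O$ hides logarithmic factors.*

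*Proof.* Take the largest $h$ allowed by (8) with $C_1dh^{3/2}\le\epsilon/2$, and take $n\ge(T/h)\log(2C_2\sqrt d/\epsilon)$. □

## A Proof of the Finite-Time Error Bound

We first record two elementary estimates, which are also used in Appendix B.

If $V\sim\mathcal N(0,cI_d)$, then $\|V\|^2=cd$ and $\big\||V|^2\big\|=c\sqrt{d(d+2)}\le2cd$. Given $\tau_n$, the vector $J_n$ is of this form with $c\le h^3$, because each coordinate of the integrand in (2) has standard deviation at most $\sqrt h$. Thus

$$\big\||B_n(s)|^2\big\|\le2dh,\qquad\|J_n\|\le h\sqrt{dh},\qquad\big\||J_n|^2\big\|\le2dh^3. \tag{10}$$

Assumption 3.1 and (2) give, both for fixed $s\in[0,h]$ and for $s=\tau_nh$,

$$\|f(P_n(s))-f(Y_n)\|\le L_1\big(h\|f(Y_n)\|+\sqrt{2dh}\big). \tag{11}$$

*Proof of Proposition 3.3.*

**Step 1: the forcing.** Assumption 3.2 implies the Taylor bound

$$|f(y+v)-f(y)-f'(y)v|\le\tfrac12L_2|v|^2.$$

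Deleting $sf(Y_i)$ from $P_i(s)$ changes $f(P_i(s))$ by at most $L_1h|f(Y_i)|$. Applying the Taylor bound with $v=\sqrt2B_i(s)$ and with $v=J_i$, we therefore get

$$|g_i(s)|\le L_1h|f(Y_i)|+L_2|B_i(s)|^2,\qquad|r_i|\le L_2|J_i|^2.$$

Let $\mathcal G_i:=\sigma(X_0,W,\tau_0,\ldots,\tau_{i-1})$, which includes the whole Brownian path. The function $g_i$ is $\mathcal G_i$-measurable and $\tau_i$ is independent of $\mathcal G_i$. So $\xi_i$ equals $hg_i(\tau_ih)$ minus its conditional mean given $\mathcal G_i$. Centering does not increase the $L^2$ norm, so (10) yields, for $k\le i<n$,

$$\|\xi_i\|\le h\sup_{0\le s\le h}\|g_i(s)\|\le(L_1F+2L_2d)h^2,\qquad\|r_i\|\le2L_2dh^3. \tag{12}$$

Since $\xi_i$ is $\mathcal G_{i+1}$-measurable and $\mathbb E[\xi_i\mid\mathcal G_i]=0$, the $\xi_i$ are orthogonal in $L^2$.

**Step 2: the defect.** Put $Y(t):=P_m(t-t_m)$ for $t\in[t_m,t_{m+1})$, so that $Y(t_m)=Y_m$. For $t\in[t_k,t_n]$ and $m=\lfloor t/h\rfloor$, summing (6) gives

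$$Y(t)=Y_k+\int_{t_k}^tf(Y(s))\,\mathrm ds+\sqrt2\,\big(W(t)-W(t_k)\big)+D(t), \tag{13}$$

where

$$D(t):=\sum_{i=k}^{m-1}\xi_i+\sum_{i=k}^{m-1}r_i+\int_0^{t-t_m}\big[f(Y_m)-f(P_m(s))\big]\mathrm ds.$$

Each sum has at most $T/h$ terms. By orthogonality, (12), (11) and $h\le1\le T$,

$$\begin{aligned}\|D(t)\|&\le\sqrt T\,(L_1F+2L_2d)h^{3/2}+2TL_2dh^2+L_1h\big(hF+\sqrt{2dh}\big)\\&\le T\big(2L_1F+2L_1\sqrt d+4L_2d\big)h^{3/2}=:\delta.\end{aligned}$$

**Step 3: comparison.** The process $X$ satisfies (13) with $D=0$, so

$$|Y(t)-X(t)|\le|D(t)|+L_1\int_{t_k}^t|Y(s)-X(s)|\,\mathrm ds.$$

Gronwall's inequality, applied path by path, gives

$$|Y_n-X(t_n)|\le|D(t_n)|+L_1\int_{t_k}^{t_n}e^{L_1(t_n-s)}|D(s)|\,\mathrm ds.$$

Taking $L^2$ norms gives $\|Y_n-X(t_n)\|\le e^{L_1T}\delta$, which is (7). □

## B Proof of the Uniform-in-Time Moment Bounds

*Proof of Proposition 3.5.* Put $a:=R\sqrt d$, so that $(1+\mu')d\le\mu a^2/4$.

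First, $|f(0)|\le L_1a$. Indeed, if $f(0)\ne0$, then at $x=af(0)/|f(0)|$ we have

$$a|f(0)|-L_1a^2\le\langle x,f(x)\rangle\le\mu'd-\mu a^2\le0.$$

Hence $\|Y_n\|\le a$ implies $\|f(Y_n)\|\le2L_1a$.

We prove $\|Y_n\|\le a$ by induction. It holds for $n=0$. If it holds for $n$, then independence of $B_n(h)$ and $Y_n$, dissipativity and (8) give

$$\begin{aligned}\|P_n(h)\|^2&\le(1-2\mu h)\|Y_n\|^2+2(1+\mu')dh+h^2\|f(Y_n)\|^2\\&\le\big(1-2\mu h+\tfrac12\mu h+\tfrac1{16}\mu h\big)a^2\le\big(1-\tfrac12\mu h\big)^2a^2.\end{aligned}$$

By (3),

$$Y_{n+1}-P_n(h)=h\big[f(P_n(\tau_nh))-f(Y_n)\big]+\sqrt2\,G(Y_n,J_n),$$

and $|G(y,v)|\le L_1|v|$ for both schemes. Using (10), (11), $L_1\sqrt h\le\sqrt\mu/8$ and $\sqrt d\le a\sqrt\mu/2$, we obtain

$$\|Y_{n+1}-P_n(h)\|\le2L_1^2h^2a+3L_1h\sqrt{dh}\le\big(\tfrac1{32}+\tfrac3{16}\big)\mu ha\le\tfrac12\mu ha.$$

The triangle inequality gives $\|Y_{n+1}\|\le a$.

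Finally, integrating the dissipativity condition along rays shows that $U$ grows at least quadratically, while $\nabla U$ grows at most linearly. We may therefore integrate by parts:

$$d=\int\langle x,\nabla U(x)\rangle\,\pi(\mathrm dx)\ge\mu\int|x|^2\,\pi(\mathrm dx)-\mu'd.$$

Thus $\int|x|^2\,\pi(\mathrm dx)\le(1+\mu')d/\mu\le a^2$. □

## C Proof of the Main Theorem

*Proof of Theorem 3.7.* Write $w_n:=\mathcal W_2(\mathcal L(Y_n),\pi)$. By Proposition 3.5, $w_0\le2R\sqrt d$, and Proposition 3.3 applies on every window with $F=2L_1R\sqrt d$. Let $\Delta$ be the right-hand side of (7) for this $F$.

Put $N:=\lfloor T/h\rfloor\ge1$. Since $Y_k$ is independent of the Brownian increments after $t_k$, the diffusion started from $Y_k$ at time $t_k$ has law $\mathcal L(Y_k)p_{jh}$ at time $t_{k+j}$. The triangle inequality and Assumption 3.6 give

$$w_{k+j}\le\Delta+\mathcal Ke^{-\eta jh}w_k,\qquad k\ge0,\quad0\le j\le N. \tag{14}$$

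As $Nh\ge T-1$, the choice of $T$ ensures $\mathcal Ke^{-\eta Nh}\le e^{-1}$.

Write $n=mN+j$ with $0\le j<N$. Apply (14) once to the first $j$ steps, and then to $m$ windows of $N$ steps:

$$w_n\le\Delta\sum_{i=0}^me^{-i}+\mathcal Ke^{-m}w_0\le2\Delta+2e\mathcal KR\sqrt d\;e^{-nh/T}.$$

The last inequality uses $m\ge n/N-1\ge nh/T-1$. Since

$$2\Delta=2Te^{L_1T}\big(4L_1^2R\sqrt d+2L_1\sqrt d+4L_2d\big)h^{3/2},$$

the bound (9) follows. □
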